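# Sharp Undercounting Bounds for Temporal Point Processes via Cumulative Intensity Calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural temporal point process (TPP) is trained one event at a time, but it forecasts long horizons by conditioning on its own samples. Monotone neural networks (MNNs) for the cumulative conditional intensity function (CCIF) have structural deadlocks that prevent them from fitting a Hawkes process exactly. We ask what process they generate instead. We work in the population limit with an unrestricted history encoder. For every decoder with a free output scale, including MNNs and Monotone Alternating Splines (MAS), we prove that the maximum-likelihood model never generates events at a higher long-run rate than the univariate Hawkes process it was fitted to. An exact identity gives the deficit. We then quantify the deadlocks. For background rate $\mu$, branching ratio $\alpha<1$ and any completely monotone kernel, the best convex MNN predicts every mean waiting time exactly, yet its event rate satisfies $\mu e^{\alpha}\le r<\mu/(1-\alpha)$. Both bounds are sharp. As the kernel becomes fast, the rate of the convex model tends to $\mu e^{\alpha}$, and the mean rate of the log-time model tends to $\mu\exp(e^{\alpha}-1)$.

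## I. Introduction

Earthquakes, trades and social media posts arrive in bursts, because each event makes further events more likely. The Hawkes process [1] is the standard model of this behavior and a standard benchmark for neural TPPs. If background events arrive at rate $\mu$ and each event triggers $\alpha<1$ others on average, its event rate is
$$r^*=\frac{\mu}{1-\alpha}.$$

A neural TPP encodes the history and decodes a distribution for the next waiting time. Decoding the CCIF gives a likelihood without numerical integration [2]. Wan, Kong and Zhou [3] identified three deadlocks of MNN decoders: convex activations forbid a decaying intensity, bounded activations saturate, and a logarithmic time input distorts the admissible shapes. They proposed MAS as a replacement. They also proved that a convex MNN has uniform intensity error at least $\gamma/2$ on a window where the true intensity drops by $\gamma$.

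That bound concerns a single waiting time after an observed history. In a long forecast, each error changes the history from which the next event is sampled. This raises a natural question: *does a deadlocked model, trained as well as possible, generate the right number of events?* An approximation bound does not even determine the sign of the error. We answer the question in two parts.

Firstly, **the sign does not depend on the architecture**. Maximum likelihood calibrates the scale of the CCIF. This single condition forces the generated rate to be at most $r^*$, for every kernel.

Secondly, **the deadlocks have explicit costs**. A convex MNN can reduce the amplification factor $1/(1-\alpha)$ to $e^\alpha$, and for completely monotone kernels no further. A log-time MNN can reduce it to $\exp(e^\alpha-1)$. Both values remain bounded as the true process approaches criticality.

Our contributions are the following.

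- We prove that calibrated CCIF models never exceed the true rate, and we express the deficit exactly as an average divergence (Theorem 1).
- We show that the best convex MNN makes optimal next-time and next-type predictions, while it never exceeds the true rate of any event type (Theorem 2).
- We prove sharp two-sided bounds on its rate (Theorem 3) and find the fast-kernel limit of the log-time model (Theorem 4).

Section II discusses earlier work and Section III defines the setting. Section IV treats general decoders, Section V treats the deadlocks, and Section VI concludes. All proofs are in the Appendix.

## II. Related Work

This section reviews work on CCIF decoders, on sampling from fitted models, and on the tools we use.

### A. CCIF Modeling

Omi et al. [2] introduced MNN decoders for the CCIF. Shchur et al. [4] observed that these need not define proper waiting-time densities. The closest work is [3], whose Theorem 7 gives the approximation gap described above. Spline decoders are also studied in [5], [6], and the benchmark in [6] includes a decoder with constant intensity between events. These works assess approximation and predictive accuracy. They do not determine the event rate of the generated process.

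### B. Sampling from Fitted Models

Error accumulation motivates long-horizon methods such as HYPRO [7]. In neuroscience, nonlinear point-process regressions fitted by maximum likelihood often generate runaway firing rates [8], [9], and alternative objectives have been proposed to prevent this [10]. Theorem 1 identifies a setting in which the error always has the opposite sign. We know of no earlier sign theorem or sharp rate bound for misspecified decoders.

### C. Shape Constraints and Time Averages

Likelihood estimation under a monotone hazard goes back to Marshall and Proschan [11], and Lemma 2 is a population version of the classical isotonic argument. Exponential waiting times with a history-dependent mean are the conditional duration models of Engle and Russell [12]. After a time change, our divergence $D_n$ is the cumulative residual Kullback–Leibler divergence of [13]. The cancellation of first-order bias by a score equation is familiar from targeted likelihood [14]. Our lower bound compares event averages with time averages through a covariance, an idea from queueing theory [15], and signs that covariance by Harris's inequality [16].

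## III. Preliminaries

This section defines the true process, the fitted model and the generated sequence.

### A. Hawkes Processes

Fix $\mu>0$ and a kernel $\phi\ge0$. Write $\Phi(t)=\int_0^t\phi$ and assume $\alpha=\Phi(\infty)\in(0,1)$. Every sequence starts with an event at $t_0=0$, and its gaps are $\tau_{n+1}=t_{n+1}-t_n$. After the history $\mathcal H_n=(t_0,\dots,t_n)$, the true CCIF at elapsed time $t$ is
$$\Lambda_n(t)=\mu t+A_n(t),\qquad A_n(t)=\sum_{i=0}^n\big[\Phi(t+t_n-t_i)-\Phi(t_n-t_i)\big].$$
Put
$$\lambda_n=\Lambda_n',\qquad S_n=e^{-\Lambda_n},\qquad m_n=\int_0^\infty S_n,\qquad X_n=A_n(\infty)\ge\alpha .$$
Thus $m_n$ is the true mean waiting time and $X_n$ is the remaining excitation. We write $\mathbb E_n^*f(T)=\int f\lambda_nS_n$ for expectation over the true waiting time $T$. Under this law, $\Lambda_n(T)$ is a standard exponential variable.

A kernel is *completely monotone* if
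$$\phi(t)=\alpha\int\beta e^{-\beta t}\,\nu(d\beta)\tag{1}$$
for a probability measure $\nu$ on $(0,\infty)$. This includes exponential kernels, their positive sums, and the power laws $C(t+c)^{-p}$ with $c>0$ and $p>1$.

### B. Maximum Likelihood and Calibration

A *decoder* is a family of nondecreasing, locally absolutely continuous functions $G:[0,\infty)\to[0,\infty)$ with $G(0)=0$. A *model* assigns, measurably, a member $G_n$ to each history. Its conditional negative log-likelihood is
$$R_n(G)=\mathbb E_n^*[G(T)-\log G'(T)]=\int_0^\infty S_n\,(G'-\lambda_n\log G'),\tag{2}$$
which we set to $+\infty$ unless both terms are integrable.

The population loss for a fixed number of events is a sum of expectations of (2). With an unrestricted encoder, it is minimized separately after each history. We therefore call a model *maximum-likelihood* if each $G_n$ minimizes $R_n$ over the decoder with finite risk. This removes encoder error and sampling error, and isolates the effect of the decoder.

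We call a model *calibrated* if, after every history,
$$\kappa_n:=\mathbb E_n^*G_n(T)=1 .$$
If the decoder is closed under positive scaling, every maximum-likelihood model is calibrated. Indeed, $R_n(cG_n)=c\kappa_n-\log c+\text{const}$ is minimized at $c=1/\kappa_n$. Global optimality is not needed here: it is enough that no rescaling improves the risk.

MNNs with a linear output layer and the intercept subtracted are closed under scaling. So is MAS with rational quadratic pieces and a linear tail, because each piece is homogeneous in its knot values and slopes. The linear-plus-exponential tail qualifies once its amplitude is free. We ignore numerical floors on the parameters.

### C. The Generated Process

The model generates events by
$$\mathbb P(\tau_{n+1}>t\mid\mathcal H_n)=e^{-G_n(t)}.$$
If $G_n$ is bounded, the gap may be infinite, and the sequence then stops. From now on, $\mathbb P$ and $\mathbb E$ refer to this process, and $\Lambda_n,m_n,X_n$ are evaluated on its histories. Let $N(t)$ count its events in $(0,t]$. The model *has rate* $r\in(0,\infty)$ if $t_n/n\to1/r$ almost surely and in $L^1$.

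## IV. Undercounting by Calibrated Models

This section shows that calibration alone determines the sign of the long-run error.

### A. The Rate Identity

Let $\psi(y)=e^{-y}-1+y$ and define
$$D_n=\mathbb E_n^*\,\psi\big(G_n(T)-\Lambda_n(T)\big).$$
Then $D_n\ge0$, with equality exactly when $G_n=\Lambda_n$.

**Theorem 1.** *For every kernel and every calibrated model, the following hold.*

1. *Almost surely, $\limsup_{t\to\infty}N(t)/t\le r^*$.*
2. *If every $G_n$ is unbounded, then for all $n$,*
$$\mu\,\mathbb Et_n=(1-\alpha)n+\mathbb E(X_n-\alpha)+\sum_{i<n}\mathbb ED_i .\tag{3}$$
3. *If the model has rate $r$, then $\bar D=\lim_n n^{-1}\sum_{i<n}\mathbb ED_i$ exists and*
$$\frac1r=\frac1{r^*}+\frac{\bar D}{\mu}.\tag{4}$$

Theorem 1 needs no smoothness of the kernel and no closeness between the model and the truth. In particular, a calibrated model cannot explode. By (4), errors after different histories cannot cancel: the rate is correct only if the average divergence is zero.

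**Remark 1.** For an uncalibrated model with integrable $\kappa_i$, the same proof adds $\sum_{i<n}\mathbb E(1-\kappa_i)$ to the right side of (3). Overcounting therefore requires an error of scale on the generated histories, as an imperfect encoder may produce. The shape of the decoder cannot cause it alone.

### B. Consequence for MAS

The deficit is of second order in the CCIF error.

**Corollary 1.1.** *Suppose a calibrated model has rate $r$, and $|G_n-\Lambda_n|\le\varepsilon(1+\Lambda_n)$ after every history, where $\varepsilon\le1/4$. Then*
$$0\le\frac{\mu}{r}-\frac{\mu}{r^*}\le7\varepsilon^2 .$$

A CCIF with uniform error $\eta\le1/5$ satisfies this error bound after division by $\kappa_n$, with $\varepsilon=\eta/(1-\eta)$. Hence, whenever the $O(\Delta^2)$ error of MAS with mesh $\Delta$ [3, Theorem 4] holds uniformly over histories, calibration gives a rate error of $O(\Delta^4)$. Without calibration the rate error can be of first order in $\varepsilon$, as $G_n=(1+\varepsilon)\Lambda_n$ shows.

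## V. Event Rates under the Three Deadlocks

This section determines how large the deficit can be for the MNNs analyzed in [3].

### A. Convexity Restriction

A *convex decoder* is any family of convex CCIFs that contains all the linear ones. Examples are ReLU MNNs of any width and depth, and the constant-intensity decoder of [6].

We state the first result for $K$ event types. Let $\mu_k>0$ be the background rates, and let $\phi_{kj}$ be the effect of type $j$ on type $k$. Assume that $\Gamma=(\int\phi_{kj})_{k,j}$ has spectral radius below one, so the true rates are $\boldsymbol r^*=(I-\Gamma)^{-1}\boldsymbol\mu$. Let $\lambda_{n,k}$ be the intensity of type $k$, and define $\Lambda_n,S_n,m_n$ from the total intensity. The true probability that the next type is $k$ is $p_{n,k}=\int\lambda_{n,k}S_n$. The risk is $\sum_k\int S_n(G_k'-\lambda_{n,k}\log G_k')$.

**Theorem 2.** *Suppose all kernels are nonincreasing and each type has a convex decoder. The unique maximum-likelihood model is*
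$$G_{n,k}(t)=p_{n,k}\,t/m_n .$$
*It has the true mean waiting time and the true next-type probabilities after every history. Its generated counts satisfy $\limsup_t N_k(t)/t\le r_k^*$ almost surely, for every $k$.*

The deadlocked model is thus Bayes-optimal for next-time squared error and for next-type accuracy. Neither metric can detect the convexity restriction at the population optimum. The event rate does detect it, as our main bound shows for one event type.

**Theorem 3.** *Let $\phi$ be nonincreasing, and consider the maximum-likelihood model for a convex decoder.*

1. *The model has a rate $r$, and $r<r^*$.*
2. *If $\phi$ is completely monotone, then*
$$\mu e^{\alpha}\le r<\frac{\mu}{1-\alpha}.\tag{5}$$
3. *Both bounds are sharp for every $\mu$ and $\alpha$. For $\phi(t)=\alpha\beta e^{-\beta t}$, we have $r\to\mu e^\alpha$ as $\beta\to\infty$. We also have $r\ge\mu/(1-\alpha+\beta/\mu)$, so $r\to r^*$ as $\beta\to0$.*

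The value $e^\alpha$ has a simple origin. Under a fast kernel, an isolated event has an immediate child with probability $1-e^{-\alpha}$, so the mean waiting time is about $e^{-\alpha}/\mu$. The convex model samples an exponential time with this mean. By that time the excitation has vanished, so bursts almost never form. The harder part of (5) is that no mixture of time scales does worse.

### B. Saturation Limit

This case is immediate. An MNN with bounded activations and fixed output weights has $G_n(\infty)\le C$ after every history. Each step then ends the sequence with probability at least $e^{-C}$, so only finitely many events are generated.

### C. Logarithmic Time

A convex MNN applied to $\log t$, with its intercept subtracted, has $tG'(t)$ nondecreasing. To remove any effect of limited width, we define the *log-time decoder* as the family of all CCIFs with this property. It contains every convex CCIF and also allows decaying intensities.

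**Theorem 4.** *Let $\phi(t)=\alpha\beta e^{-\beta t}$ with $\beta>e^2\mu/\alpha$. The log-time decoder has a unique maximum-likelihood model, and*
$$\lim_{\beta\to\infty}\ \sup_{n\ge1}\left|\frac{\mu\,\mathbb Et_n}{n}-\exp(1-e^{\alpha})\right|=0 .$$

The logarithmic input therefore recovers only part of the missing events. The fit spreads the probability of an immediate child over many intermediate time scales, at which the excitation has already decayed. Table I compares the limits at the branching ratio of the Hawkes1 benchmark in [3].

**Table I.** Long-run event rates in the fast-kernel limit, measured by $n/\mathbb Et_n$.

| Model | Rate divided by $\mu$ | Fraction of the true rate at $\alpha=0.8$ |
|---|---|---|
| True process | $1/(1-\alpha)$ | $1$ |
| Log-time decoder | $\exp(e^\alpha-1)$ | $0.681$ |
| Convex decoder | $e^\alpha$ | $0.445$ |
| Saturating MNN | $0$ | $0$ |

## VI. Conclusion

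When a Hawkes process is fitted by maximum likelihood with an ideal encoder, errors in the shape of the decoder can only lower the generated event rate. For convex MNNs and completely monotone kernels, the worst-case fraction of events retained is exactly $(1-\alpha)e^\alpha$. This fraction tends to zero near criticality, although every one-step mean prediction is exact. The results concern population fits and do not bound the effects of finite data or imperfect optimization. Whether the lower bound in (5) holds for every nonincreasing kernel remains open.

## Appendix: Proofs

In the univariate proofs we rescale time so that $\mu=1$. This preserves $\alpha$ and replaces $\beta$ by $\beta/\mu$. The symbols $\xi,\xi_n$ denote independent standard exponential variables.

From the definitions, $X_0=\alpha$ and
$$X_{n+1}=X_n-A_n(\tau_{n+1})+\alpha .\tag{6}$$
Summing gives, whenever $t_n<\infty$,
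$$\sum_{i<n}\Lambda_i(\tau_{i+1})=t_n+\alpha n-(X_n-\alpha).\tag{7}$$

### A. Proof of Theorem 1 and Corollary 1.1

**Lemma 1.** *If $\kappa_n<\infty$, then for every $B>0$,*
$$\mathbb E[\Lambda_n(\tau_{n+1})\mid\mathcal H_n]=2-\kappa_n+D_n,\tag{8}$$
$$\mathbb E[\min\{\Lambda_n(\tau_{n+1}),B\}\mid\mathcal H_n]\ge2-\kappa_n-(B+2)e^{-B}.\tag{9}$$

*Proof.* We drop the index $n$. By Tonelli's theorem, the left side of (8) is
$$\int\lambda e^{-G}=\mathbb E^*e^{\Lambda(T)-G(T)}.$$
Now use $e^{-y}=\psi(y)+1-y$ and $\mathbb E^*\Lambda(T)=1$.

In the same way, the left side of (9) is $\mathbb E^*[\mathbf 1_{\{\Lambda(T)<B\}}e^{\Lambda(T)-G(T)}]$. Since $e^y\ge1+y$ and $G\ge0$, this is at least
$$\int_0^B(1+x)e^{-x}dx-\kappa=2-(B+2)e^{-B}-\kappa.\qquad\square$$

*Part 1.* Let $Y_i=\min\{\Lambda_i(\tau_{i+1}),B\}$ if $t_i<\infty$, and let $Y_i=1$ otherwise. By (9) and the strong law for bounded martingale differences,
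$$\liminf_n\frac1n\sum_{i<n}Y_i\ge1-(B+2)e^{-B}\quad\text{a.s.}$$
If the sequence never stops, (7) gives $t_n+\alpha n\ge\sum_{i<n}Y_i$. Letting $B\to\infty$ through the integers yields $\liminf t_n/n\ge1-\alpha$. The claim follows from $t_{N(t)}\le t$. If the sequence stops, $N(t)/t\to0$.

*Part 2.* All gaps are finite almost surely. Take expectations in (7) and apply (8). This also proves Remark 1.

*Part 3.* All gaps are again finite almost surely, so (3) holds. Fix $\epsilon\in(0,1)$ and let $k=\lfloor(1-\epsilon)n\rfloor$. Then
$$X_n\le\alpha(n-k)+(k+1)\big(\alpha-\Phi(t_n-t_k)\big).$$
Since the model has a rate, $t_n-t_k\to\infty$ almost surely. Hence $\limsup X_n/n\le\alpha\epsilon$ for every $\epsilon$. Bounded convergence gives
$$\mathbb EX_n=o(n).\tag{10}$$
Dividing (3) by $n$ proves (4). $\square$

For Corollary 1.1, the inequality $\psi(y)\le\frac12y^2e^{|y|}$ gives
$$D_n\le\frac{\varepsilon^2}{2}\,\mathbb E\big[(1+\xi)^2e^{(1+\xi)/4}\big]=\frac{130}{27}e^{1/4}\varepsilon^2\le7\varepsilon^2 .$$
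Now apply (4). $\square$

### B. Proof of Theorem 2

The next lemma identifies both the convex fit and the log-time fit.

**Lemma 2.** *Let $S,\lambda,w>0$ on $(0,\infty)$ with $\int S\lambda<\infty$, and let $R(q)=\int S(q-\lambda\log q)$. Let $0\le a<s<b\le\infty$ and $c>0$. Define $q^*=cw$ on $(a,b)$ and $q^*=\lambda$ elsewhere. Suppose that:*

- *$q^*/w$ is nondecreasing and $R(q^*)$ is finite;*
- *$\lambda\ge q^*$ on $(a,s)$ and $\lambda\le q^*$ on $(s,b)$;*
- *$\int_a^bS(\lambda-q^*)=0$.*

*Then $q^*$ is the unique minimizer of $R$, up to null sets, among all $q$ with $q/w$ nondecreasing.*

*Proof.* Take such a $q$ with finite risk. Strict convexity gives
$$(q-\lambda\log q)-(q^*-\lambda\log q^*)\ge(q/q^*-1)(q^*-\lambda),$$
with equality only where $q=q^*$. The right side vanishes outside $(a,b)$. On $(a,b)$ the ratio $q/q^*$ is nondecreasing, so the right side is at least $(q(s)/q^*(s)-1)(q^*-\lambda)$. This integrates to zero against $S$. $\square$

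Apply Lemma 2 to each type, with $S=S_n$, $\lambda=\lambda_{n,k}$, $w=1$, $(a,b)=(0,\infty)$ and $c=p_{n,k}/m_n$. A suitable $s$ exists because $\lambda_{n,k}$ is nonincreasing and $c$ is its average with weight $S_n$. This identifies the fit. Its waiting time is exponential with mean $m_n$, and its next type is $k$ with probability $p_{n,k}$.

It remains to bound the counts. The function $\Lambda_n(t)-t/m_n$ is concave and vanishes at zero. Hence $e^{-t/m_n}-S_n(t)$ is first nonnegative and then nonpositive. Its integral is zero, so
$$\int f(t)e^{-t/m_n}dt\ge\int fS_n$$
for every nonincreasing $f\ge0$.

Take $f=\lambda_{n,k}\mathbf 1_{\{\Lambda_n<B\}}$. Then $Y_{n,k}=\int_0^{\tau_{n+1}}f$ lies in $[0,B]$ and has conditional mean at least $p_{n,k}-e^{-B}$. Apply the martingale strong law to $Y_{n,k}$ and to the indicator that event $n+1$ has type $k$, and let $B\to\infty$. Almost surely,
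$$N_k(t_n)\le\sum_{i<n}\int_0^{\tau_{i+1}}\lambda_{i,k}+o(n)\le\mu_kt_n+\sum_j\Gamma_{kj}N_j(t_n)+o(n).$$
The matrix $(I-\Gamma)^{-1}=\sum_{j\ge0}\Gamma^j$ has nonnegative entries, so $N_k(t_n)\le r_k^*t_n+o(n)$. Summing over $k$ gives $n=O(t_n)$. The remainder is therefore $o(t_n)$, which proves the claim. $\square$

### C. Proof of Theorem 3, Parts 1 and 2

By Theorem 2, we may generate the sequence as $\tau_{n+1}=m_n\xi_{n+1}$. Note that $m_n\le1$.

**Step 1: the rate exists.** Since $\phi$ is nonincreasing, $\Phi(t+s)-\Phi(s)$ is nonincreasing in $s$. Thus $m_n$ can only increase when a past gap is lengthened or the oldest event is deleted. By induction, $\tau_n=h_n(\xi_1,\dots,\xi_n)$ for a coordinatewise nondecreasing function $h_n$, and
$$h_{n+1}(\xi_0,\xi_1,\dots,\xi_n)\le h_n(\xi_1,\dots,\xi_n).$$

Extend $(\xi_n)$ to all integer indices and put $\tau_n^{[k]}=h_k(\xi_{n-k+1},\dots,\xi_n)$. These variables decrease in $k$ to a limit $\tau_n^{[\infty]}$. For each $k\le\infty$ they form a stationary ergodic sequence, and
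$$\tau_n^{[\infty]}\le\tau_n\le\tau_n^{[k]}\qquad(n\ge k).$$
Hence $u_n:=\mathbb Em_n=\mathbb E\tau_{n+1}$ decreases to $u:=\mathbb E\tau_0^{[\infty]}$, and the ergodic theorem gives $t_n/n\to u$ almost surely. The convergence also holds in $L^1$, because $t_n\le\xi_1+\dots+\xi_n$. Theorem 1 gives $u\ge1-\alpha>0$. The model therefore has rate $r=1/u$.

**Step 2: the deficit is strict.** Put $g(x)=\Lambda_n(m_nx)-x$. Conditionally on the history, $\mathbb Ee^{-g(\xi)}=\int_0^\infty S_n(m_nx)dx=1$, and $\mathbb Eg(\xi)=D_n$ by (8). Thus
$$D_n=\int_0^\infty\psi(g(x))e^{-x}dx .$$

Since $m_n\le1$ and $\mathbb Em_n\ge u$, the event $\{m_n\ge u/2\}$ has probability at least $u/2$. Choose $x_0$ with $\Phi(ux_0/2)\ge3\alpha/4$. Each summand of $A_n$ is concave and vanishes at zero. On this event, for $x\ge x_0$, we therefore have
$$2g(x)-g(2x)\ge2\Phi(m_nx)-\Phi(2m_nx)\ge\alpha/2 .$$
One of $|g(x)|$ and $|g(2x)|$ is then at least $\alpha/6$, so $\psi(g(x))+\psi(g(2x))\ge\psi(\alpha/6)$. Integrating against $2e^{-2x}$ over $[x_0,\infty)$ gives $3D_n\ge\psi(\alpha/6)e^{-2x_0}$. Hence $\inf_n\mathbb ED_n>0$, and (4) gives $r<r^*$.

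**Step 3: an inequality for one time scale.** For $\beta>0$ and $x\ge0$, define
$$M_\beta(x)=\int_0^\infty e^{-t-x(1-e^{-\beta t})}dt,\qquad F_\beta(x)=\int_0^\infty\big[1-M_\beta(xe^{-\beta s})\big]ds .$$
We claim that $0\le F_\beta(x)\le x$ and
$$M_\beta(x+\alpha)\le e^{-\alpha}M_\beta(x)+F_\beta(x+\alpha)-F_\beta(x).\tag{11}$$

Let $Y=1-e^{-\beta\xi}\in(0,1)$, so that $M_\beta(x)=\mathbb Ee^{-xY}$. The identity
$$\int_0^\infty(1+x\beta e^{-\beta t})e^{-t-x(1-e^{-\beta t})}dt=1$$
gives $1-M_\beta(x)=\beta x\,\mathbb E[(1-Y)e^{-xY}]$. Substituting $y=xe^{-\beta s}$ in the definition of $F_\beta$, we obtain
$$F_\beta(x)=\int_0^x\mathbb E[(1-Y)e^{-yY}]\,dy .$$
This proves $0\le F_\beta(x)\le x$, and it shows that
$$F_\beta(x+\alpha)-F_\beta(x)=\mathbb E\Big[e^{-xY}\,\frac{(1-Y)(1-e^{-\alpha Y})}{Y}\Big].$$
Convexity of the exponential gives $e^{-\alpha Y}\le1-Y+Ye^{-\alpha}$, which rearranges to
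$$e^{-\alpha Y}\le e^{-\alpha}+\frac{(1-Y)(1-e^{-\alpha Y})}{Y}.$$
Multiplying by $e^{-xY}$ and taking expectations proves (11).

**Step 4: averaging over time scales.** Assume (1), and put $Z_n^\beta=\alpha\sum_{i\le n}e^{-\beta(t_n-t_i)}$. Then
$$A_n(t)=\int Z_n^\beta(1-e^{-\beta t})\,\nu(d\beta),\qquad X_n=\int Z_n^\beta\,\nu(d\beta).$$
Jensen's inequality gives
$$m_n\le\int M_\beta(Z_n^\beta)\,\nu(d\beta).\tag{12}$$
Apply (11) at $x=Z_n^\beta e^{-\beta\tau_{n+1}}=Z_{n+1}^\beta-\alpha$. By the definition of $F_\beta$,
$$M_\beta(Z_{n+1}^\beta)\le e^{-\alpha}M_\beta(Z_n^\beta e^{-\beta\tau_{n+1}})+\int_0^{\tau_{n+1}}\!\big[1-M_\beta(Z_n^\beta e^{-\beta s})\big]ds+F_\beta(Z_{n+1}^\beta)-F_\beta(Z_n^\beta).\tag{13}$$
Define
$$W_n=\int\!\!\int_0^\infty M_\beta(Z_n^\beta e^{-\beta m_ny})e^{-y}\,dy\,\nu(d\beta),\qquad f_n=\mathbb E\int F_\beta(Z_n^\beta)\,\nu(d\beta).$$
An exponential variable $\tau$ with mean $m$ satisfies $\mathbb E\int_0^\tau h=m\,\mathbb Eh(\tau)$ for bounded $h$. Integrating (13) against $\nu$, taking expectations and using (12) therefore gives
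$$u_{n+1}\le e^{-\alpha}\mathbb EW_n+\mathbb E[m_n(1-W_n)]+f_{n+1}-f_n .\tag{14}$$

**Step 5: positive correlation.** Harris's inequality [16] states that two bounded, coordinatewise nondecreasing functions of finitely many independent real random variables have nonnegative covariance.

By Step 1, $m_n$ is nondecreasing in $\xi_1,\dots,\xi_n$, and each $Z_n^\beta$ is nonincreasing. Since $M_\beta$ is decreasing, $W_n$ is nondecreasing. Hence $\mathbb E[m_nW_n]\ge u_n\mathbb EW_n$, and (14) becomes
$$(u_n-e^{-\alpha})\,\mathbb EW_n\le u_n-u_{n+1}+f_{n+1}-f_n .\tag{15}$$

Because $M_\beta(Z_{n+1}^\beta-\alpha)\ge M_\beta(Z_{n+1}^\beta)$, inequality (12) gives $\mathbb EW_n\ge u_{n+1}\ge u$. Also, $0\le f_n\le\mathbb EX_n=o(n)$ by (10). If $u>e^{-\alpha}$, summing (15) would give
$$n\,u\,(u-e^{-\alpha})\le1+f_n=o(n),$$
which is impossible. Thus $r=1/u\ge e^\alpha$. $\square$

### D. Proof of Theorem 3, Part 3

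For the exponential kernel,
$$\Lambda_n(t)=t+X_n(1-e^{-\beta t}),\qquad X_{n+1}=\alpha+X_ne^{-\beta\tau_{n+1}} .$$

**Slow kernels.** We have $\lambda_n(0)-\lambda_n(t)=\beta A_n(t)\le\beta\Lambda_n(t)$ and $\lambda_n\ge1$. By (8),
$$D_n\le\lambda_n(0)m_n-1=\int(\lambda_n(0)-\lambda_n)S_n\le\beta\int\Lambda_n\lambda_nS_n=\beta .$$
Now (4) gives $1/r\le1-\alpha+\beta$.

**Fast kernels.** We must exclude long visits to highly excited states. The following lemma does so for both decoders. We write $\mathbb E_x$ for expectation over the next generated gap $\tau$, given $X_n=x$.

**Lemma 3.** *For each large $\beta$, take a calibrated model in which $G_n$ depends only on $X_n$ and $G_n(t)\ge t$. Suppose that, as $\beta\to\infty$,*
$$\mathbb E_xe^{-\beta\tau}\to0\qquad\text{and}\qquad\mathbb E_x\tau\to v(x)$$
*uniformly on compact subsets of $[\alpha,\infty)$, where $v$ is continuous. Then $\sup_{n\ge1}|\mathbb Et_n/n-v(\alpha)|\to0$.*

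*Proof.* Let $\delta=(1-\alpha)/3$. Choose $B\ge1$ with $(B+2)e^{-B}\le\delta$, and take $\beta\ge1/\delta$.

If $X_n\ge2B$, then $\Lambda_n(1/\beta)\ge B$. It follows that $\min\{\Lambda_n(t),B\}\le A_n(t)+1/\beta$ for all $t$. By (9), the conditional mean of $A_n(\tau_{n+1})$ is at least $1-2\delta=\alpha+\delta$. By (6), the conditional mean of $X_{n+1}-X_n$ is at most $-\delta$.

If $X_n\le2B$, that conditional mean is at most $\eta_\beta-(X_n-\alpha)$, where
$$\eta_\beta=\sup_{\alpha\le x\le2B}x\,\mathbb E_xe^{-\beta\tau}\to0 .$$
In both cases it is at most $\eta_\beta-\min\{X_n-\alpha,\delta\}$. Summing and using $X_n\ge X_0$ gives, for every $n$,
$$\frac1n\sum_{i<n}\mathbb E\min\{X_i-\alpha,\delta\}\le\eta_\beta .$$
Since $0\le\mathbb E_x\tau\le1$, Markov's inequality shows that for $0<\epsilon\le\delta$,
$$\Big|\frac{\mathbb Et_n}n-v(\alpha)\Big|\le\frac{\eta_\beta}{\epsilon}+\sup_{\alpha\le x\le\alpha+\epsilon}|\mathbb E_x\tau-v(\alpha)| .$$
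Let $\beta\to\infty$ and then $\epsilon\to0$. $\square$

For the convex fit, $G_n(t)=t/m_n\ge t$, and $\mathbb E_x\tau=M_\beta(x)\to e^{-x}$ uniformly on compact sets. Moreover,
$$\mathbb E_xe^{-\beta\tau}=\frac1{1+\beta M_\beta(x)}\le\frac1{1+\beta e^{-x}} .$$
Lemma 3 gives $1/r\to e^{-\alpha}$. $\square$

### E. Proof of Theorem 4

**Step 1: the fit.** Fix $X_n=x\ge\alpha$ and drop the index $n$. Put
$$k(t)=t\lambda(t)=t+x\beta te^{-\beta t},\qquad k'(t)=1+x\beta(1-\beta t)e^{-\beta t}.$$
The function $(1-y)e^{-y}$ decreases to $-e^{-2}$ and then increases to $0$. Since $x\beta>e^2$, the function $k$ increases, then decreases, then increases to infinity.

For $c$ strictly between its local minimum and local maximum values, the equation $k=c$ has three solutions $a<s<b$. We have $k>c$ on $(a,s)$ and $k<c$ on $(s,b)$. The function
$$J(c)=\int_a^bS(t)\Big(\lambda(t)-\frac ct\Big)dt=S(a)-S(b)-c\int_a^b\frac{S(t)}t\,dt$$
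is continuous. It is positive near the lower end of this range of $c$ and negative near the upper end, so it has a zero.

At any zero, Lemma 2 applies with $w(t)=1/t$. The unique fit therefore has $G'=c/t$ on $(a,b)$ and $G'=\lambda$ elsewhere. It is calibrated. It also satisfies $G'\ge1$, because $c=k(b)\ge b$.

**Step 2: locating the level.** Put $\ell=\log\beta$, $t^\circ=\ell/\beta$ and $c=\gamma/\ell$. The estimates below hold as $\beta\to\infty$, uniformly for $x$ in a compact subset of $[\alpha,\infty)$ and $\gamma$ in a compact subset of $(0,\infty)$.

For large $\beta$, we have $k(1/\beta)\ge x/e>c$ and $k(t^\circ)=(1+x)\ell/\beta<c$. Thus $c$ is in the admissible range, and
$$a<1/\beta<t^\circ<b\le c .$$
From $c=k(a)\ge x\beta a/e$ we get $\beta a\to0$. Hence $\Lambda(a)\to0$ and $\lambda(a)=x\beta(1+o(1))$. For $t\ge t^\circ$,
$$1\le\lambda(t)\le1+x,\qquad|\Lambda(t)-t-x|\le x/\beta .\tag{16}$$
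Since $a\lambda(a)=b\lambda(b)=c$, it follows that
$$\log(b/a)=\ell+O(1),\qquad\log(t^\circ/a)=O(\log\ell).\tag{17}$$

By (16), $S=e^{-x}+o(1)$ throughout $[t^\circ,b]$. Together with (17), this gives $\int_a^bS(t)\,dt/t=\ell\,(e^{-x}+o(1))$. Therefore
$$J(\gamma/\ell)=1-e^{-x}-\gamma e^{-x}+o(1).$$
By the intermediate value theorem, $J$ has a zero with $\gamma=e^x-1+o(1)$. By Step 1, this zero defines the fit.

**Step 3: the generated gap.** At this level, (17) gives
$$G(t^\circ)=\Lambda(a)+c\log(t^\circ/a)\to0,\qquad G(b)=\Lambda(a)+c\log(b/a)\to e^x-1 .$$
The first limit yields $\mathbb E_xe^{-\beta\tau}\le G(t^\circ)+1/\beta\to0$. The second limit and (16) yield $G(t)=e^x-1+t+o(1)$, uniformly for $t\ge b$. Since $b\to0$,
$$\mathbb E_x\tau=\int_0^\infty e^{-G(t)}dt\to\exp(1-e^x).$$
Lemma 3 with $v(x)=\exp(1-e^x)$ completes the proof. $\square$
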